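# A newly formed induction head reads only the start of its context in a two-parameter transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained on Markov chains leave a long plateau of unigram prediction by abruptly forming an induction head. We ask which part of the context this head reads when it appears. We answer the question for the two-parameter attention model of Gibson, Cui and Reddy, with the readout fixed on the induction path, trained from zero by population gradient flow on contexts of length $N\to\infty$. Under three conditions on the ensemble of chains, which we verify for their Dirichlet ensemble, the loss drops while the mean attention to the previous position still tends to zero. At any fixed fraction of the drop, the head takes its bigram statistics from only the first $N^{d+o(1)}$ positions, with an explicit $d<1$. It serves rare states before frequent ones. With equal learning rates, $d$ starts at $1/2$ for the Dirichlet ensemble, and the rescaled parameters trace a segment followed by a circular arc. If transition probabilities are bounded below and no state is too frequent (which excludes that ensemble), the prefix later grows at a speed set only by the number of states and the learning rate. The head then still ignores almost all of its context at every fixed multiple of the plateau time.

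## I. Introduction

An induction head predicts the next state by finding earlier occurrences of the current state and copying what followed them [2, 3]. It has two parts: a first attention layer that looks one position back, and a second layer that matches the retrieved state against the current one. Its appearance coincides with a sharp drop in the loss [2, 4]. It is natural to read this drop as the moment when both parts start to work and the network begins to count bigrams across its context.

The loss cannot establish this interpretation. A transition matrix on a fixed number of states can be estimated accurately from a vanishing fraction of a long context. A network could therefore show essentially the whole drop while most of the circuit is missing.

Which part of the context, then, does a newly formed induction head read? Gibson, Cui and Reddy [1] give a reason to expect an uneven answer. They find that position $i$ contributes an amount proportional to $1/i$ to the gradient at initialization, and they predict a plateau of length $N/\log N$. Their expansion applies near the origin. Here we follow the gradient flow through the drop, and find that the initial preference for early positions develops into exclusive reliance on them.

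## II. Background

A column-stochastic matrix $T$ on $C$ states is drawn from a fixed ensemble. Its stationary distribution is $\mathbf p=(p_\mu)$, and its column $T_\mu$ is the law of the state following $\mu$. The context $s_1,\dots,s_N$ and target $s_{N+1}$ come from the stationary chain. We write $x_i$ for the one-hot vector of $s_i$.

We use the reduced attention maps of [1], with previous-position bias $\delta$ and matching strength $\beta$. The readout is fixed at its converged value, $w_C=1$ in their notation. With $u=e^\delta-1$ and $A^{(1)}_{11}=1$,

$$
A^{(1)}_{ji}=\frac{1+u\,\mathbb 1[j=i-1]}{i+u}\quad(j\le i,\ i\ge2),\qquad a_i=\sum_{j\le i}A^{(1)}_{ji}\mathbb 1[s_j=s_N],
$$

$$
A^{(2)}_i=\frac{e^{\beta a_i}}{\sum_{j\le N}e^{\beta a_j}},\qquad \hat\pi=\sum_{i\le N}A^{(2)}_ix_i .
$$

The loss $\mathcal L$ is the expectation of $-\log\hat\pi_{s_{N+1}}$. Samples whose target is absent from the context have infinite loss for all parameters, and we assign them zero. Both parameters are trained together from zero,

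$$
\dot\beta=-\partial_\beta\mathcal L,\qquad \dot\delta=-\omega\,\partial_\delta\mathcal L,
$$

where $\omega>0$ is a fixed ratio of learning rates. The previous-state order parameter of [1] is $\phi_\delta=\frac1{N-1}\sum_{i\ge2}A^{(1)}_{i-1,i}$.

Earlier analyses obtain induction heads through staged training [5–7], with the first layer confined to a fixed window in [7]. Muşat et al. [8] prove an emergence time of order $N^2$ for three jointly trained parameters on an item–label task. They define emergence by the parameters exceeding $1/2$, and [9] extends their invariant subspaces to a broad class of tasks. Our question concerns the regime in which the parameters have order $\log N$.

The closest observations concern position dependence. Bietti et al. [5] find that a gradient step with absolute positions builds weaker previous-token associations late in the sequence. Wang and Sato [10] note that, at fixed weights, relative previous-token attention is diluted at later positions, so that different occurrences of a pattern receive different weights. That soft matching interpolates between $n$-gram orders is the subject of [11]. To our knowledge, neither the portion of the context selected by training nor the order in which states are served has been determined.

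## III. Summary of Contributions

We prove three results for the model above.

First, under assumptions (A1)–(A3) below, we determine the trajectory through the loss drop. This gives the attention pattern, the exponent of the prefix that is read, and the order of the states. It also establishes the $N/\log N$ law of [1] for this model, with its constant.

Second, for ensembles with transition probabilities bounded below and no very frequent state, we find the exact speed at which the prefix later grows. It remains a vanishing fraction of the context at all times $o(N)$.

Third, we show that all contributions to the initial drift from positive lags sum to a positive number. We then prove (A1)–(A3) for the Dirichlet ensemble used in [1].

## IV. Results

Define $M=1/\min_{\tau,\mu}(T^2)_{\tau\mu}$ and

$$
I_k=\mathbb E\sum_{\mu,\tau}p_\mu^2T_{\tau\mu}\left(\frac{(T^k)_{\tau\mu}}{p_\tau}-1\right),\qquad I=I_1,\qquad \Gamma=\sum_{k\ge0}I_k .
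$$

The coefficient $I$ is that of [1], whose calculation retains the terms $k=0,1$. We make three assumptions.

- **(A1)** $\mathbb E M^3<\infty$.
- **(A2)** Almost surely no column of $T$ equals $\mathbf p$. For uniformly chosen $\mu$, the support of $p_\mu$ is an interval $[q_-,q_+]$, possibly a single point.
- **(A3)** $\Gamma>0$.

### A. The loss drops when a short prefix outweighs the rest of the context

We begin with the intuition. Let the current state be $\mu$, and put $c=1-p_\mu$ and $m=u/\beta$. At late positions the first layer returns $a_i\approx p_\mu$. Relative to these, an early position that follows $\mu$ has weight about $e^{\beta c}e^{-ci/m}$. The early matches thus have the normalized profile

$$
\nu_i=\frac{c}{p_\mu m}\,e^{-ci/m}\,\mathbb 1[s_{i-1}=\mu].
$$

They outweigh the rest when $me^{\beta c}\gg N$. To leading order, this happens when $p_\mu$ lies below the *frequency front*

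$$
q=1-\frac{\log N-\delta}{\beta}. \tag{1}
$$

The gradient comes mainly from states nearest the front, and for a state of frequency $p_\mu$ the descent direction is $(1-p_\mu,1)$. Let $(b,d)=(\beta,\delta)/\log N$, and let $\hat q$ be the point of $[q_-,q_+]$ nearest to $q$. We expect

$$
\frac{\mathrm db}{\mathrm dd}=\frac{1-\hat q}{\omega},\qquad b(0)=0. \tag{2}
$$

The solution is a straight line until $q=q_-$. While the front crosses $[q_-,q_+]$, it conserves $\omega b^2+(1-d)^2$, so for $\omega=1$ it follows a circle. The front reaches $q$ at

$$
d_q=1-\sigma(q_-)\sigma(q),\qquad b_q=\frac{1-d_q}{1-q},\qquad \sigma(q)=\frac{1-q}{\sqrt{\omega+(1-q)^2}} .
$$

To locate the loss drop on this curve, define

$$
\Delta(q)=\mathbb E\sum_{\mu:\,p_\mu\le q}p_\mu D_{\rm KL}(T_\mu\Vert\mathbf p).
$$

Then $\Delta(1)$ is the gap between the limiting unigram and bigram losses, $\mathcal L^{\text{1-Gen}}-\mathcal L^{\text{2-Gen}}$. For $0<f<1$, let $t_f$ be the first time at which $\mathcal L\le\mathcal L^{\text{1-Gen}}-f\Delta(1)$. Let $q_f=\inf\{q:\Delta(q)\ge f\Delta(1)\}$, which is less than $1$.

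**Theorem 1.** *Assume (A1)–(A3), fix $f,f'\in(0,1)$, and let $N\to\infty$.*

*(a) We have $t_f=(t_*+o(1))N/\log N$ and $|t_f-t_{f'}|\le N^{o(1)}$, where*

$$
t_*=\frac1{I\sqrt\omega}\int_0^\infty\frac{e^{-x}\,\mathrm dx}{\sqrt{2x+2(\Gamma/I-1)(1-e^{-x})}} .
$$

*(b) Up to time $t_f$, the path of $(b,d)$ converges to the solution of (2), stopped at $(b_{q_f},d_{q_f})$. In particular, at time $t_f$,*

$$
m=N^{d_{q_f}+o(1)},\qquad \phi_\delta=N^{d_{q_f}-1+o(1)}\to0 .
$$

*(c) For almost every $T$ and every $\mu$, there are numbers $r=r_N(T,\mu)\in[0,1]$ such that at time $t_f$, in probability given $T$ and $s_N=\mu$,*

$$
\sum_i\Big|A^{(2)}_i-\frac{1-r}N-r\nu_i\Big|\to0,\qquad \hat\pi-(1-r)\mathbf p-rT_\mu\to0 . \tag{3}
$$

*Here $r\to1$ if $p_\mu<q_f$, and $r\to0$ if $p_\mu>q_f$.*

The proof is in Appendices II and III. Partway through the drop, the network is a bigram predictor for rare states and a unigram predictor for frequent ones.

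Take $\omega=1$. For doubly stochastic chains on ten states, the whole drop occurs at $d=100/181\approx0.55$. For the Dirichlet ensemble, $q_-=0$. The first states to be served use a prefix of length about $\sqrt N$, and states of frequency $1/10$ switch at $d\approx0.53$.

Slowing the first layer trades time against context. Setting $\omega=1/10$ lengthens the plateau only by a factor $\sqrt{10}$, but lowers the initial Dirichlet exponent from $1/2$ to $1/11$.

### B. The prefix grows linearly after the drop

Once the front has passed all states, two errors remain. Some attention leaks to non-matching positions, and the prefix supplies only finitely many samples. The leak decays faster. The sampling error is approximately $(C-1)^2/(4m)$ for every chain, and it drives the later dynamics.

Put $c_\pm=1-q_\pm$ and

$$
d^\dagger=\frac{2\omega+2c_+^2}{\omega+2c_+^2}\,d_{q_+},\qquad b^\dagger=\frac{2-d^\dagger}{2c_+}.
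$$

**Theorem 2.** *Assume (A1)–(A3), that the entries of $T$ are bounded below by a positive constant, and that $2c_+^2>\omega$. Then $d^\dagger<1$. Let $t=o(N)$ satisfy $t-t_{1/2}\ge N^{d'}$ for some fixed $d'>d^\dagger$. At time $t$,*

$$
m=(1+o(1))\,\frac{\omega(C-1)^2}{4}\,(t-t_{1/2}),\qquad \frac{\beta}{\log N}\to b^\dagger,
$$

*and (3) holds with $r=1$. In particular, at $t=sN/\log N$ with fixed $s>t_*$, the prefix scale $m$ has order $N/\log N$, and*

$$
\phi_\delta\to x\log(1+1/x),\qquad x=\tfrac14\omega b^\dagger(C-1)^2(s-t_*).
$$

The proof is in Appendix IV. On the time scale of the plateau, the loss jumps at $s=t_*$, whereas the previous-state order parameter rises continuously from zero. Reading a positive fraction of the context takes time at least of order $N$, which exceeds the plateau by a factor of order $\log N$.

### C. The initial drift points toward the induction head

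The favorable sign of the initial drift is described as fortuitous in [1], where $I_0$ is only checked numerically to be small. The other terms have a structural reason to be favorable: they sum the autocorrelations of a single observable.

**Proposition 3.** *Under (A1), $\sum_{k\ge1}I_k\ge I/2$. The ensemble of [1], with $C=10$ and independent $\mathrm{Dir}(1,\dots,1)$ columns, satisfies (A1)–(A3) with $[q_-,q_+]=[0,1]$.*

The proof is in Appendix V. Theorem 1 therefore holds unconditionally for that ensemble.

For doubly stochastic chains, $I_0=(\mathbb E\operatorname{tr}T-1)/C$. With $\omega=1$, both theorems apply to any such ensemble that has $C\ge4$, entries bounded below, no uniform column, and $\mathbb E\operatorname{tr}T\ge1$.

## V. Discussion

In this model, the loss drop marks the point at which a small working part of the circuit captures the attention of the second layer. Gradient flow increases both parameters, so the second softmax amplifies early matches before the first layer can resolve the previous state at a typical position. Rare states come first because a match to a rare state stands out more against the pooled background. This suggests an experiment for larger networks: near the drop, resample either the beginning or the remainder of the context, and compare the effects across state frequencies.

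Our results concern two trained parameters, a fixed readout, a fixed number of states and the loss at the last position. We have not treated trained readouts, rotary encodings, adaptive optimizers or autoregressive losses, and we report no simulations. The limits are taken on the scale $\log N$, so the exponents need not be accurate at practical lengths. Theorem 2 does not cover the Dirichlet ensemble, for which $d_{q_f}\to1$ as $f\to1$.

# Supplementary Information

## I. Summary of notation and mixing estimates

Write $\ell=\log N$ and $B=1+\beta$. For a *pair* $(T,\mu)$, put $p=p_\mu$ and $c=1-p$, and let $\langle\cdot\rangle=\mathbb E_T\sum_\mu(\cdot)$. Given $T$, the stationary expectation is $E$, and $E_\mu$ conditions on $s_N=\mu$. This conditioning has density at most $1/p\le M$. We extend the chain to include $s_0$. Implicit constants may depend on the ensemble and on $\omega$.

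Set $\xi_i=\mathbb 1[s_i=\mu]$ and

$$
\theta_i=\frac u{i+u},\qquad \theta_i'=\partial_\delta\theta_i=\frac{(1+u)i}{(i+u)^2},\qquad \zeta_i=\frac{\sum_{j=1}^i(\xi_j-p)}{i+u}.
$$

The attention weights are proportional to $W_i=e^{\beta(a_i-p)}$. For $i\ge2$,

$$
W_i=\bar W_ie^{\beta\zeta_i},\qquad \bar W_i:=e^{\beta\theta_i(\xi_{i-1}-p)}\le w_i:=e^{\beta c\theta_i}.
$$

All three weights are at most $e^{\beta c}$, also for $i=1$. Define

$$
U=\sum_iw_i,\qquad V=\sum_ie^{-\beta p\theta_i},\qquad h=\log\frac UV,\qquad H=e^{\beta c}+\sum_i\frac{w_i}{i+u}.
$$

We have $(T^2)_{\tau\mu}\ge p_\tau/M$, and likewise for the reversed chain. Two steps of either chain therefore contract total variation, and the $L^2(\mathbf p)$ norm of centered functions, by $1-1/M$. For $F=\sum_iF_i(s_{i-1},s_i)$ with $|F_i|\le f_i$, this gives two standard facts.

- **(M1)** $\operatorname{Var}F\lesssim M\sum_iEF_i^2$.
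- **(M2)** From any starting state, in either direction of time, $F-EF$ has mean $O(M\max f_i)$ and sub-Gaussian tails at scale $O(M\|f\|_2)$.

The tail bound is Azuma's inequality for the Doob martingale. Contraction also gives $\sum_k|I_k|\lesssim\mathbb EM$, since $p_\mu T_{\tau\mu}\le p_\tau$.

## II. The mean-field loss

### A. Form of the loss

Replace the numerator and denominator of $\hat\pi$ by their stationary means, with $\bar W_i$ in place of $W_i$. The result is

$$
\bar\pi=\frac{p(U-V)T_\mu+V\mathbf p}{pU+cV}=(1-r)\mathbf p+rT_\mu,\qquad 1-r=\frac1{pe^h+c}.
$$

Let $\bar{\mathcal L}=-\langle p\sum_\tau T_{\tau\mu}\log\bar\pi_\tau\rangle$. Differentiation gives

$$
-\nabla\bar{\mathcal L}=\langle G\,\nabla h\rangle,\qquad G=p^2e^h(1-r)^3\chi,\qquad \chi=\sum_\tau\frac{(T_{\tau\mu}-p_\tau)^2}{\bar\pi_\tau}.
$$

Both components of $\nabla h$ are nonnegative. Cauchy–Schwarz gives $\chi\ge\|T_\mu-\mathbf p\|_1^2$. Also $p(1-r)\chi\le p\sum_\tau T_{\tau\mu}^2/p_\tau\le1$. Hence

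$$
\kappa e^{-2h}\le G\le\min(1,Me^{-h}),\qquad \kappa=p^2\|T_\mu-\mathbf p\|_1^2>0. \tag{4}
$$

### B. Comparison with the true gradient

**Lemma 4.** *Let $\beta,\delta\ge0$, and let $\partial$ be $\partial_\beta$ or $\beta^{-1}\partial_\delta$, extended continuously to $\beta=0$. The contributions of a pair to $\partial\mathcal L$ and $\partial\bar{\mathcal L}$ differ by $O(B^2M^3H/U)$.*

*Proof.* Let $D_i=\partial\log W_i$ and $\bar D_i=\partial\log\bar W_i$. Then $|\bar D_i|\le1$ and $|D_i|\le2$. For $i\ge2$, $D_i=\bar D_i+\lambda_i\zeta_i$ with deterministic $|\lambda_i|\le1$.

Let $S$ be a singleton $\{\tau\}$ or the full state space. Put $Y=\sum W_i\mathbb 1_S(s_i)$, $X=\partial Y$, $\bar Y=E\sum\bar W_i\mathbb 1_S(s_i)$ and $\bar X=\partial\bar Y$. The pair contributes

$$
-\sum_\tau pT_{\tau\mu}\,E_\mu\big[(X/Y)_{\{\tau\}}-(X/Y)_{\rm full}\big]
$$

to $\partial\mathcal L$. When $Y=0$, we define the first ratio to equal the second. The same expression with bars gives the contribution to $\partial\bar{\mathcal L}$. Since $\bar Y\ge pT_{\tau\mu}U$, it suffices to prove

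$$
|E_\mu[X/Y]-\bar X/\bar Y|\lesssim\varepsilon:=B^2M^3H/\bar Y .
$$

We may assume $\varepsilon\le1$. Split each of $X-\bar X$ and $Y-\bar Y$ into three parts.

1. *Fluctuations of the barred sum.* By contraction, their $E_\mu$-mean is $O(M^2e^{\beta c})$. By (M1) and the density bound, their second moment is $O(M^2e^{\beta c}\bar Y)$.

2. *Corrections at $i\le B^2M^2$.* These total $O(B^2M^2e^{\beta c})=O(\varepsilon\bar Y)$ deterministically.

3. *Corrections at $i>B^2M^2$.* Each has the form $\bar W_i\mathbb 1_S(s_i)g_i(\zeta_i)$, where $g_i(0)=0$, $|g_i'|\lesssim Be^{\beta|\zeta|}$ and $|g_i''|\lesssim B^2e^{\beta|\zeta|}$. Condition on $s_{i-1},\dots,s_N$. By (M2), $\zeta_i$ has mean $O(M/(i+u))$ and sub-Gaussian scale $O(M/\sqrt{i+u})=O(1/B)$. Thus the conditional mean and second moment of $g_i(\zeta_i)$ are both $O(B^2M^2/(i+u))$. The sum has mean $O(B^2M^2H)$. By Cauchy–Schwarz its square is at most $H\sum\bar W_i\mathbb 1_S(s_i)(i+u)g_i^2$, which has mean $O(B^2M^3H\bar Y)$.

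Consequently $(X-\bar X)/\bar Y$ and $e:=1-Y/\bar Y$ have mean and second moment $O(\varepsilon)$. The same holds for $Z=(X-Y\bar X/\bar Y)/\bar Y$. The difference $\rho=X/Y-\bar X/\bar Y$ satisfies $|\rho|\le3$ and $\rho(1-e)=Z$. Therefore

$$
\rho=Z+Ze+\rho e^2. \tag{5}
$$

Taking expectations proves the lemma. ∎

Suppose $B\le u\le N$. Splitting the sum at $i=Bu$ gives $H\lesssim Be^{\beta c}+\ell$. We also have $H\le e^{\beta c}+U/u$ and $U\ge N$, and the first $\lfloor u/B\rfloor$ terms give $U\gtrsim ue^{\beta c}/B$. By (A1),

$$
|\nabla\mathcal L-\nabla\bar{\mathcal L}|\lesssim B^4\min\Big\{\frac{e^{\beta c_-}+\ell}N,\ \frac1u\Big\}. \tag{6}
$$

At $\beta=0$, the prediction is the empirical distribution. By (M1), some $\hat\pi_\tau$ is below $p_\tau/2$ with probability $O(M^2/N)$, and the loss there is at most $\ell$. Elsewhere it is at most $\log 2M$. Dominated convergence gives $\mathcal L(0,\delta)\to\mathcal L^{\text{1-Gen}}=\bar{\mathcal L}(0,\delta)$. Integrating (6) in $\beta$ yields

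$$
\mathcal L-\bar{\mathcal L}\to0\quad\text{if }\beta=O(\ell)\text{ and }N^a\le u\le N\text{ for a fixed }a>0. \tag{7}
$$

### C. Large parameters

**Lemma 5.** *Fix $K,\eta,\epsilon,a>0$. Suppose $\ell^{1/3}\le\beta\le K\delta$, $\delta\le2\ell$, $m=o(N)$ and $c\ge\eta$. Put $R=me^{\beta c}/(cN)=e^{\beta(q-p+o(1))}$. Then, uniformly,*

$$
U\sim N(1+R),\qquad \nabla U=NR\,[(c,1)+o(1)].
$$

*If $\delta\le(1-\epsilon)\ell$, then $V\sim N$ for every $c$, and for $c\ge\eta$,*

$$
e^h\sim1+R,\qquad \nabla h=\frac R{1+R}[(c,1)+o(1)]. \tag{8}
$$

*If $u\ge N^a$, then (3) holds for each fixed pair with $r=pR/(1+pR)$.*

*Proof.* We have $\nabla U=c\sum_i(\theta_i,\beta\theta_i')w_i$. Split the positions into three ranges.

- For $i\le u\beta^{-2/3}$, uniformly $w_i\sim e^{\beta c-ci/m}$, $\theta_i\sim1$ and $\beta\theta'_i\sim i/m$. Both $m$ and the length of this range divided by $m$ diverge. Riemann sums give contributions asymptotic to $NR$ for $U$, and to $NR(c,1)$ for $\nabla U$.
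- For $u\beta^{-2/3}<i\le u\ell^2$, we have $w_i\le e^{\beta c-c\beta^{1/3}/2}$. These positions contribute $o(NR)$ to both sums.
- For $i>u\ell^2$, the summands of $U$ and $V$ are $1+o(1)$. The contribution to $\nabla U$ is $O(u\ell^2)=o(NR)$.

This proves the first assertion. If $\delta\le(1-\epsilon)\ell$, then $u\ell^2=o(N)$, so $V\sim N$. Moreover $|\nabla V|\lesssim u\ell^2=o(N\min(1,R))$, which gives (8).

If $u\ge N^a$, then (M2) and a union bound give $\max_i\beta|\zeta_i|\lesssim\ell^2/\sqrt u$ with probability tending to one. The same three ranges then give

$$
\sum_i|W_i-1-pNR\,\nu_i|=o(N+NR).
$$

By (M1), $\sum\nu_ix_i\to T_\mu$ and $N^{-1}\sum x_i\to\mathbf p$ in probability. Normalizing proves (3). ∎

## III. Dynamics through the loss drop

### A. The plateau

We first show that, uniformly on compact subsets of $[0,\infty)^2$,

$$
-\frac N\ell\,\partial_\beta\mathcal L\to\Gamma+Iu,\qquad -\frac N\ell\,\beta^{-1}\partial_\delta\mathcal L\to Ie^\delta. \tag{9}
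$$

On such sets $H\lesssim\ell$ and $|\partial h|\lesssim\ell/N$. By Lemma 4 and (4), the rescaled contribution of each pair is $O(M^3)$. By dominated convergence, we may fix the pair and let constants depend on it.

Put $\alpha_i=a_i-p$. By (M2), each fixed $L^k$ norm of $\alpha_i$ and $D_i$ is $O(i^{-1/2})$. Hence $X$ and $Y-Np_S$ have $L^2$ norms $O(\sqrt N)$, where $p_S=\sum_{\tau\in S}p_\tau$. Apply (5) with $(0,Np_S)$ in place of $(\bar X,\bar Y)$. Removing the conditioning changes the mean of $X$ by $O(1)$, and $W_i=1+\beta\alpha_i+O(\alpha_i^2)$. Thus

$$
E_\mu[X/Y]=\frac1N\sum_iE[D_i+\beta D_i\alpha_i\mid s_i\in S]+O(1/N).
$$

The term $E[D_i\alpha_i\mid s_i\in S]$ depends on $S$ only through an error $O(i^{-3/2}\log(i+1))$. Indeed, deleting the last $O(\log i)$ summands changes $D_i$ and $\alpha_i$ by $O(\log i/i)$, and leaves variables independent of $s_i$ up to total variation $i^{-2}$. These terms therefore cancel between the two choices of $S$, up to $O(1/N)$.

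For the full state space, $ED_i=0$. For $S=\{\tau\}$, put

$$
\gamma_k=E[\xi_{i-k}-p\mid s_i=\tau]=p\big((T^k)_{\tau\mu}/p_\tau-1\big).
$$

Up to $O(i^{-2})$, the conditional mean of $D_i$ is $(\sum_{k\ge0}\gamma_k+u\gamma_1)/i$ for the first derivative and $e^\delta\gamma_1/i$ for the second. Summing against $pT_{\tau\mu}$ proves (9).

In time $t\ell/N$, the flow thus converges to the solution of

$$
\dot\beta=\Gamma+I(e^\delta-1),\qquad \dot\delta=\omega I\beta e^\delta .
$$

Here $I>0$ by (A2). Both limits in (9) are positive, so the true flow also stays in the quadrant. The limiting solution satisfies

$$
\tfrac12\omega\beta^2=\delta+(\Gamma/I-1)(1-e^{-\delta})
$$

and blows up at time $t_*$.

Set $K_1=2(1+e^4)$ and $K=2K_1/\omega$. For a large fixed $\delta_0$, the flow reaches $\delta=\delta_0$ with $1<\beta<K\delta$. Its rescaled arrival time tends to $t_*$ as $N\to\infty$ and then $\delta_0\to\infty$.

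### B. Leaving the plateau

Consider the region $\delta_0\le\delta\le\ell^{3/4}$, $1\le\beta\le\min(K\delta,\ell^{1/3})$. There $U,V\sim N$. We claim that

$$
\partial_\beta h/K_1\le\partial_\delta h\le2\beta\,\partial_\beta h. \tag{10}
$$

The upper bound follows from $\theta'_i\le2\theta_i$. For the lower bound, let $n=\lceil u/\beta\rceil$ and $|x|\le\beta$. For $i\ge n$, we have $\beta\theta'_i\ge\theta_i/2$. The logarithm of $\theta_ie^{x\theta_i}$ is $B/u$-Lipschitz in $i$, so each term with $i<n$ is at most $e^4$ times the term at $i+n$. Hence

$$
\sum\theta_ie^{x\theta_i}\le K_1\beta\sum\theta'_ie^{x\theta_i}.
$$

Taking $x=\beta c$ and $x=-\beta p$ proves (10).

Next, $\sum\theta_iw_i\gtrsim u\ell+me^{\beta c}$. Restricting (4) to pairs with $p\le q_-+1/(4K)$ gives

$$
-\partial_\beta\bar{\mathcal L}\gtrsim\frac uN\big(\ell+e^{\beta(c_--1/(2K))}\big).
$$

By (6) and (10), each component of the true gradient differs from its mean-field value by a relative error $O(\delta^4e^{-\delta/2})$. For large $\delta_0$, it follows that

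$$
0<\dot\beta<K\dot\delta,\qquad \dot\delta\le3\omega\beta\dot\beta,\qquad \dot\delta\gtrsim e^\delta\ell/N .
$$

The flow therefore leaves the region at $\beta=\ell^{1/3}$, with $\delta=O(\ell^{2/3})$. This takes time $O(e^{-\delta_0}N/\ell)$.

### C. The segment and the arc

Fix $0<\epsilon<1-d_{q_f}$ and a small $\eta<\frac13\min(\epsilon/K,1/2)$. Consider the region

$$
\ell^{1/3}\le\beta\le K\delta,\qquad \delta\le(1-\epsilon)\ell,\qquad q\le q_++\eta/8 .
$$

Since $q_-\le1/2$, we have $1-\hat q>3\eta$ there. Put $z=(q_--q)_+$.

By (4) and (8), a pair with $c\ge\eta$ contributes to $-\nabla\bar{\mathcal L}$ a multiple of $(c,1)+o(1)$. Up to constants, the multiplier lies between $\kappa R/(1+R)^3$ and $MR/(1+R)^2$. We compare three groups of pairs.

- Pairs with $|p-\hat q|\le\eta/8$ contribute at least $e^{-\beta(z+\eta/2+o(1))}$. Their total $\kappa$-weight is bounded below uniformly in $\hat q$, by (A2) and compactness.
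- Pairs with $|p-\hat q|\ge\eta$ and $c\ge\eta$ contribute at most $e^{-\beta(z+7\eta/8-o(1))}$.
- Pairs with $c<\eta$ obey the same upper bound. Indeed, $G\le1$ and $|\nabla h|\lesssim\beta\sum\theta_iw_i/N$, and the last sum is at most its value at $c=\eta$.

The error (6) is $O(B^4e^{-\beta z-\delta})$. This is negligible because $\delta\ge\beta/K>3\eta\beta$. So pairs with $|p-\hat q|<\eta$ dominate the true gradient, and for large $N$,

$$
\Big|\omega\frac{\mathrm d\beta}{\mathrm d\delta}-(1-\hat q)\Big|\le2\eta,\qquad \dot\delta\gtrsim e^{-\beta(z+\eta)} . \tag{11}
$$

In particular, $\beta$, $\delta$ and $q$ increase, and the bound $\beta\le K\delta$ persists.

The right side of (2) is Lipschitz on $d\le1-\epsilon$, being constant for $b\le\epsilon$. The rescaled flow enters the region at distance $o(1)$ from the origin. By Grönwall's inequality, it stays within $O_\epsilon(\eta)+o(1)$ of the solution of (2). For small $\eta$, it therefore reaches $q=q_f+\eta/8$ before $d=1-\epsilon$.

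### D. Proof of Theorem 1

When the front is at a fixed value $q$, equation (8) gives $r\to1$ for $p<q$ and $r\to0$ for $p>q$. Each pair lowers $\bar{\mathcal L}$ by an amount between $0$ and $pD_{\rm KL}(T_\mu\Vert\mathbf p)\le1$. Use (7) and bounded convergence.

At $q=q_f-\eta/8$, the limiting reduction of the loss is at most $\Delta(q_f-\eta/8)<f\Delta(1)$. At $q=q_f+\eta/8$, it is at least $\Delta(q_f+\eta/16)$, which exceeds $f\Delta(1)$ by (A2). Since the loss is monotone, $t_f$ lies between these two moments. Letting $\eta\to0$ proves the convergence in (b). The formula for $\phi_\delta$ follows by summing $e^\delta/(i+u)$. Part (c) is then Lemma 5.

For (a), use (11). While $z>0$, we have $e^{\beta(z+\eta)}\le Ne^{-\delta}$. Since $\delta\ge\ell^{1/3}/K$, this part takes time $o(N/\ell)$. The part with $q\ge q_--\eta/8$ takes time $O(\ell N^{2K\eta})$. Taking $f'\le f$, it contains both $t_f$ and $t_{f'}$. Combine these bounds with subsections A and B, and let $\eta\to0$ and $\delta_0\to\infty$. ∎

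## IV. Growth of the prefix

### A. The gradient after the drop

Assume the hypotheses of Theorem 2, and put $\lambda=Ne^{-\beta c_+}/m$.

**Lemma 6.** *Fix $a,\epsilon>0$. Suppose $a\ell\le\beta\le K\delta$, $a\ell\le\delta\le2\ell$, $m=o(N)$ and $\lambda\le N^{-a}$. Then*

$$
-\nabla\mathcal L=\frac{(C-1)^2}{4m}[(0,1)+o(1)]+\mathbf v,\qquad |\mathbf v|\le\lambda^2N^{o(1)} .
$$

*If $\delta\le(1-\epsilon)\ell$, then $\mathbf v=\lambda^2N^{o(1)}[(c_+,1)+o(1)]$.*

*Proof.* Here $\partial$ is $\partial_\beta$ or $\partial_\delta$, and $a'>0$ is a constant that may decrease between occurrences. Call a variable negligible if its $L^2$ norm is $O(N^{-a'}(m^{-1/2}+\lambda))$.

By (M2), the following hold outside an event of superpolynomially small probability. First, $\max_i\beta|\zeta_i|\lesssim\ell^2/\sqrt u$. Second, the sums of $\bar W_i$ and $\partial\bar W_i$ over positions with a given $(s_{i-1},s_i)$ are close to their means. The deviations are $O(\ell^2U/\sqrt m)$ if $s_{i-1}=\mu$, and $O(\ell^2\sqrt N)$ otherwise. The exceptional event can be ignored, since the sample gradient is $O(B)$.

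With $Y=\sum W_i$, we obtain

$$
Y=pU(1+O(N^{-a'})),\qquad \partial\log Y=\partial\log U+O(N^{-a'}),\qquad \hat\pi=T_\mu+O(N^{-a'}).
$$

We claim that $\hat\pi-T_\mu=Y^{-1}\sum W_i(x_i-T_\mu)$ and its derivative differ negligibly from $F$ and $\partial F$, where

$$
F=\frac1{pU}\sum_i\xi_{i-1}w_i(x_i-T_\mu)+\frac{e^{-h}}p(\mathbf p-T_\mu).
$$

The non-matching positions give the second term by the estimates above, since $N/U\lesssim\lambda$. Position $1$ contributes $O(\ell/m)$.

At the matching positions, set $\xi_i=0$ inside $W_i$. This changes the normalized sum and its derivative by $O(\ell/m)$, and makes the weights predictable. The vectors $\xi_{i-1}(x_i-T_\mu)$ are martingale differences under $E$. The predictable weights and their derivatives differ from $w_i$ and $\partial w_i$ by $O(N^{-a'}w_i)$ in $L^2$. By orthogonality, the total error is $O(N^{-a'}\|w\|_2/U)=O(N^{-a'}m^{-1/2})$. This proves the claim.

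The last $\ell^2$ terms of $F$ and $\partial F$ are negligible, and the others are independent of $s_N$ up to superpolynomially small total variation. We may therefore remove the conditioning. The derivative of the loss, averaged over the target, is $\sum_\tau(\hat\pi_\tau-T_{\tau\mu})\partial\hat\pi_\tau/\hat\pi_\tau$. Writing $\|y\|_\mu^2=\sum_\tau y_\tau^2/T_{\tau\mu}$, we get

$$
\nabla\mathcal L=\nabla\Big\langle\frac p2E\|F\|_\mu^2\Big\rangle+O\big(N^{-a'}(m^{-1}+\lambda^2)\big).
$$

Orthogonality and $E[\|x_i-T_\mu\|_\mu^2\mid s_{i-1}=\mu]=C-1$ give

$$
\frac p2E\|F\|_\mu^2=\frac{C-1}2\,\frac{\sum w_i^2}{U^2}+\frac{e^{-2h}}{2p}\|\mathbf p-T_\mu\|_\mu^2 .
$$

The estimates of $U$ and $\nabla U$ in Lemma 5 also hold with $2c$ in place of $c$. Hence $\sum w_i^2/U^2\sim c/(2m)$, with logarithmic gradient $(0,-1)+o(1)$. Since $\sum_\mu(1-p_\mu)=C-1$, this gives the first term of the lemma.

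For the second term, $e^{-h}\lesssim\lambda$ and $|\nabla h|\lesssim\ell$. If $\delta\le(1-\epsilon)\ell$, equation (8) shows that a pair contributes in direction $(c,1)+o(1)$, with weight $\lambda^2e^{-2\beta(q_+-p)}\|\mathbf p-T_\mu\|_\mu^2$ up to constants. By (A2), the total is $\lambda^2N^{o(1)}$ and concentrates at $p=q_+$. ∎

### B. Proof of Theorem 2

Put $\psi=d+2c_+b-2$, so that $\lambda^2m=N^{-\psi+o(1)}$. On the line of slope $c_+/\omega$ through $(b_{q_+},d_{q_+})$,

$$
\psi=2(1+c_+^2/\omega)(d-d_{q_+})-d .
$$

This vanishes at $(b^\dagger,d^\dagger)$. Since $1-d_{q_+}\ge\sigma(q_+)^2$, its value at $d=1$ is at least $2c_+^2/\omega-1>0$. Hence $d^\dagger<1$.

Fix $\epsilon<1-d^\dagger$. The argument of Appendix III C carries the flow to $q=q_++\eta/8$. It arrives within $O(\eta)$ of $(b_{q_+},d_{q_+})$, by time $t_{1/2}+N^{O(\eta)}$.

From there Lemma 6 applies. It gives $\dot\delta\gtrsim1/m$, and the slope $\mathrm db/\mathrm dd$ is

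- $c_+/\omega+o(1)$ while $\psi\le-\eta$;
- between $-o(1)$ and $c_+/\omega+o(1)$ while $|\psi|\le\eta$;
- $o(1)$ once $\psi\ge\eta$.

Thus $\mathrm d\psi/\mathrm dd\ge1-o(1)$ and $\lambda$ decreases, so the hypotheses of the lemma persist while $m=o(N)$. The flow reaches $\psi=\eta$ within $O(\eta)$ of $(b^\dagger,d^\dagger)$, where $d<1-\epsilon$. At that moment, both $m$ and the time since $t_{1/2}$ are at most $N^{d^\dagger+O(\eta)}$.

Afterwards,

$$
\dot m=m\big[(1+1/u)\dot\delta-\dot\beta/\beta\big]=(1+o(1))\,\omega(C-1)^2/4 .
$$

This keeps $m=o(N)$ up to any time $o(N)$. Integrating and letting $\eta\to0$ gives the claims about $m$ and $\beta$. Lemma 5 gives (3) with $r\to1$. Finally, at $t=sN/\ell$ we have $u/N=\beta m/N\to x$, so $\phi_\delta\to\int_0^1x\,\mathrm dy/(x+y)$. ∎

## V. The sign of the drift

### A. Positive lags

Let $g_\mu(\tau)=T_{\tau\mu}/p_\tau-1$, which has stationary mean zero. For $k\ge1$, the Markov property gives

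$$
I_k=\big\langle p_\mu^2\,E[g_\mu(s_1)g_\mu(s_k)]\big\rangle .
$$

The Green–Kubo formula for the asymptotic variance then reads

$$
I_1+2\sum_{k\ge2}I_k=\Big\langle p_\mu^2\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{i\le n}g_\mu(s_i)\Big\rangle\ge0 .
$$

Hence $\sum_{k\ge1}I_k\ge I/2$.

### B. The Dirichlet ensemble

Now let $C=10$, with independent $\mathrm{Dir}(1,\dots,1)$ columns. The arithmetic–geometric mean inequality gives

$$
(T^2)_{\tau\mu}\ge9\prod_{\mu'\ne\mu}(T_{\tau\mu'}T_{\mu'\mu})^{1/9}.
$$

Joint Dirichlet moments with exponents $-1/3$ are finite, which proves (A1). The ensemble has full support, and $T_\mu=\mathbf p$ is a nontrivial algebraic condition. This proves (A2) with support $[0,1]$.

For (A3), we use Sabot's time-reversal lemma [12, Lemma 3]. On a finite strongly connected graph whose edge weights have equal inflow and outflow at every vertex, the reversal of a Dirichlet chain is Dirichlet with the reversed weights. Here this says that $T^*_{\mu\tau}=p_\mu T_{\tau\mu}/p_\tau$ has the same law as $T$. It also has the same stationary distribution. Therefore

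$$
\Gamma\ge I_0+\tfrac12I=\mathbb E\sum_\mu p_\mu v_\mu-\tfrac32\mathbb E\|\mathbf p\|_2^2,\qquad v_\mu=T_{\mu\mu}+\tfrac12\|T_\mu\|_2^2. \tag{12}
$$

*Moments of minors.* By the Markov chain tree theorem, $p_\mu$ is proportional to the principal minor $n_\mu$ of $\mathrm{Id}-T$ that omits $\mu$. Let $J$ be the matrix with all entries $1/10$. Then $\sum_\mu n_\mu=\det(\mathrm{Id}-T+J)$.

If a matrix $Q$ has independent centered columns with common covariance $\Sigma$, its distinct principal minors are orthogonal. This gives

$$
\mathbb E\det(\mathrm{Id}-Q)^2=\sum_S|S|!\det\Sigma_{SS}.
$$

The columns of $T-J$ have covariance $(\mathrm{Id}-J)/110$. For $n_\mu$, first factor out the corresponding $9\times9$ block of $\mathrm{Id}-J$, whose determinant is $1/10=\mathbb En_\mu$. The remaining covariance has eigenvalues $1/110$, eight times, and $10/110$. With $e_k=9!/((9-k)!\,110^k)$, we obtain

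$$
\mathbb E\Big(\sum_\mu n_\mu\Big)^2=\sum_{k=0}^9e_k\approx1.088169,\qquad \sum_\mu\mathbb En_\mu^2=\frac1{10}\sum_{k=0}^9(k+1)e_k\approx0.118311 .
$$

*Removing the diagonal.* Let $\tilde T$ be $T$ with its diagonal deleted and its columns renormalized. It is independent of the diagonal entries, which are independent $\mathrm{Beta}(1,9)$ variables. Its minors satisfy $n_\mu=\tilde n_\mu\prod_{\tau\ne\mu}(1-T_{\tau\tau})$.

Thus $p_\mu=z_\mu/Z$, where $z_\mu$ is a constant multiple of $\tilde n_\mu/(1-T_{\mu\mu})$ and $Z=\sum z_\mu$. Choose the constant so that $\mathbb EZ=1$. The moments of $1-T_{\mu\mu}$ of orders $1,2,-1,-2$ are $\frac9{10},\frac9{11},\frac98,\frac97$. Hence

$$
S_1:=\sum_\mu\mathbb Ez_\mu^2=\tfrac{64}{63}(0.99)^9\sum_\mu\mathbb En_\mu^2\approx0.109795,
$$

$$
S_2:=\sum_{\mu\ne\tau}\mathbb Ez_\mu z_\tau=(0.99)^8\sum_{\mu\ne\tau}\mathbb En_\mu n_\tau\approx0.894931 .
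$$

These decimals are rounded values of explicit rational numbers.

*The negative term in (12).* Put $y=\|\mathbf p-\mathbf 1/10\|_2\le\sqrt{0.9}$. Since $y\le Zy+\sqrt{0.9}\,|1-Z|$,

$$
(\mathbb Ey^2)^{1/2}\le\sqrt{S_1-(S_1+S_2)/10}+\sqrt{0.9(S_1+S_2-1)}<0.162 .
$$

Therefore $\frac32\mathbb E\|\mathbf p\|_2^2<0.19$.

*The positive term in (12).* Tilting column $\mu$ by $(1-T_{\mu\mu})^{-j}$ makes its diagonal entry $\mathrm{Beta}(1,9-j)$. Since $\mathbb E\|\tilde T_\mu\|_2^2=1/5$, the tilted mean of $v_\mu$ is $91/450$ for $j=1$ and $13/60$ for $j=2$.

The minor $\tilde n_\mu$ does not involve column $\mu$. Moreover, $\mathbb E[\tilde n_\mu\sum_{\tau\ne\mu}z_\tau\mid T_\mu]$ is an affine symmetric function of $\tilde T_\mu$ on the simplex, and so is constant. Using $1\ge2Z-Z^2$, we conclude that

$$
\mathbb E\sum_\mu p_\mu v_\mu\ge\mathbb E\sum_\mu(2-Z)z_\mu v_\mu=(2-S_2)\frac{91}{450}-S_1\frac{13}{60}>0.199 .
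$$

By (12), $\Gamma>0.009$. This proves (A3) and completes the proof of Proposition 3. ∎
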